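# An error analysis of CholeskyQR without the randomized model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic shift for Shifted CholeskyQR3 rests on the assumption that the rounding errors in $X^\top X$ have conditional mean zero. We determine what happens in deterministic round-to-nearest arithmetic, with no model for the rounding errors. For every $X\in\mathbb R^{m\times n}$, multiplication by a single random scalar makes the relative error of the Gram matrix $O(\sqrt N\,u\log m)$ in root mean square, where $N$ counts pairs of nearly equal terms. This is sharp up to the logarithm, and a factor $\log\log m$ is necessary. For the standard test matrices with random left singular vectors and recursive summation, we find the limit law of the error. It consists of a Gaussian part of order $\sqrt m\,u$ and a negative diagonal part of order $(mu)^{3/2}$. The probabilistic shift is therefore valid for $m\lesssim u^{-1/2}$, and beyond this range it can lead to breakdown with probability tending to one. In the latter range we also obtain the asymptotic loss of orthogonality of CholeskyQR2, $Q^\top Q-I\sim0.0295\ldots(mu)^{3/2}I$.

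## 1. Introduction

CholeskyQR computes the QR factorization of a full-rank $X\in\mathbb R^{m\times n}$, $m\ge n$, from its Gram matrix. It needs one matrix product, one small Cholesky factorization and one triangular solve, which makes it fast when $m\gg n$. Algorithm 1 shows one pass with a shift $s\ge0$. The plain method has $s=0$.

**Algorithm 1.** $[W,Y]=\mathrm{SCholeskyQR}(X,s)$

1. $G=X^\top X$,
2. $Y=\mathrm{Cholesky}(G+sI)$,
3. $W=XY^{-1}$.

### 1.1. Some CholeskyQR-type algorithms

A single pass gives poor orthogonality. CholeskyQR2 [18] performs two passes with $s=0$, but its first Cholesky factorization can break down when $X$ is ill-conditioned. Shifted CholeskyQR3 [4] performs one pass with $s>0$ and then two with $s=0$. In both algorithms $Q$ is the last $W$, and $R$ is the product of the triangular factors.

The shift has to dominate the error in $G$, while the admissible condition number is proportional to $s^{-1/2}$. The range of both algorithms thus depends on the true size of $G-X^\top X$.

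### 1.2. Problems and considerations

The worst-case relative error of $G$ is of order $mu$, where $u$ is the unit roundoff. Guan and Fan [6] assume that the first Gram matrix follows the randomized model of [2, 10], in which every rounding error has mean zero given the earlier ones. They replace $mu$ by $\eta\sqrt m\,u$, with a confidence parameter $\eta$, and propose the shift

$$s=11\big(\eta\sqrt m\,u+(n+1)u\big)\|X\|_F^2. \tag{1.1}$$

They test it in ordinary IEEE arithmetic, on matrices with random singular vectors.

The model is a theorem for stochastic rounding [2], and sharper analyses under such hypotheses are given in [8, 15, 16]. For round to nearest it remains an assumption. It is known to fail for constant vectors and for positive sums that stagnate [10]. Bias is also reported in [12, 15], and it enters [1] as a parameter of the model. Results that need no model concern the rounding of one continuous random variable [11], or a fixed computation on data with a joint density as $u\to0$ [17]. They do not cover a given matrix or a growing $m$.

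Once the model is used to choose $s$, a failure of the model can stop the algorithm. This raises two questions. Which property of $X$ produces square-root error growth under round to nearest? For which $m$ is (1.1) safe on the matrices used to test it?

### 1.3. Our contributions

1. **Every input matrix.** Theorem 1 bounds the Gram error by $\sqrt N\,u$ times a logarithm, where $N$ is the number of pairs of terms that agree to within one rounding unit of the sum. The only randomness is one scale factor, which amounts to a choice of physical units. The values $N=m$ and $N=m^2$ give the probabilistic and the worst-case rates. Theorem 2 gives the lower bound, and Theorem 3 gives the resulting shift.

2. **The standard test matrices.** Theorems 4 and 5 show that the true order of the error is $\sqrt m\,u+(mu)^{3/2}$ and identify its limit law. The second term dominates from $m\approx u^{-1/2}$ on, long before stagnation at $m\approx u^{-1}$.

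3. **Breakdown and orthogonality.** Theorem 6 gives the limiting probability of breakdown as a function of the shift. Theorem 7 gives the loss of orthogonality of CholeskyQR2 with its exact constant.

To our knowledge these results are new. The proof of Theorem 1 uses the almost-orthogonality idea of the large sieve [13], and Theorem 2 adapts Gál's extremal sets [5]. Theorem 3 follows the perturbation arguments of [4, 6, 18].

### 1.4. Outline and notations

Section 2 collects known lemmas. Section 3 treats arbitrary matrices and Section 4 the test matrices. Section 5 evaluates the formulas, and Section 6 concludes.

We use binary floating-point arithmetic without overflow or underflow, and assume throughout that $u\le2^{-10}$ and $mu\le1/64$. The map $\mathrm{fl}$ rounds to nearest with any fixed rule for ties, so it is nondecreasing. We put

$$e(y)=\mathrm{fl}(y)-y,\qquad \mathrm{ufp}(y)=2^{\lfloor\log_2|y|\rfloor},\qquad \mathrm{ufp}(0)=0.$$

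A *binade* is an interval between consecutive powers of two, or its negative. The floating-point numbers in the binade of $y$ are the multiples of $2u\,\mathrm{ufp}(y)$. The error of rounding to an integer is

$$\psi(x)=\lfloor x+\tfrac12\rfloor-x,\qquad\text{with Fourier series}\quad\sum_{p\ge1}\frac{(-1)^p\sin2\pi px}{\pi p}. \tag{1.2}$$

The $i$th column of $X$ is $X_i$, and $\gamma_k=ku/(1-ku)$. The letters $c,C$ denote positive constants.

## 2. Some lemmas from the existing works

### 2.1. Rounding error analysis

**Lemma 1** (Products and triangular solves [9]). *A product with inner dimension $k$, summed in any order, satisfies $|\mathrm{fl}(AB)-AB|\le\gamma_k|A||B|$. The rows of $W=XY^{-1}$, computed by substitution, satisfy $w_k^\top(Y+\Delta Y_k)=x_k^\top$ with $|\Delta Y_k|\le\gamma_n|Y|$.*

**Lemma 2** (Cholesky factorization [14]). *Let $A$ be a symmetric $n\times n$ floating-point matrix with nonnegative diagonal, and let $(n+1)u\le1/32$. If $\lambda_{\min}(A)>1.1(n+1)u\operatorname{tr}A$, then Cholesky factorization runs to completion. Whenever it completes, $\|Y^\top Y-A\|_2\le1.1(n+1)u\operatorname{tr}A$.*

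### 2.2. Probability

We write $\mathbb E_{k-1}$ for expectation given the first $k-1$ steps.

**Lemma 3** (Azuma–Hoeffding inequality and martingale central limit theorem). *If $\xi_1,\dots,\xi_m$ are adapted and $|\xi_k|\le a$, then*

$$\mathbb P\Big(\Big|\sum_k(\xi_k-\mathbb E_{k-1}\xi_k)\Big|>\eta a\sqrt m\Big)\le2e^{-\eta^2/2}.$$

*Suppose that an array of vector martingale differences is bounded by a sequence tending to zero, and that the sums of its conditional covariances converge in probability to a constant matrix. Then its sums converge in law to the centered Gaussian vector with that covariance* [7].

**Lemma 4** (Random unit vectors [3]). *Let $Z$ be the sum of squares of $L$ coordinates of a uniform unit vector in $\mathbb R^m$. Then $\exp\big(L(1-\beta+\ln\beta)/2\big)$ bounds $\mathbb P(Z\le\beta L/m)$ for $0<\beta<1$, and bounds $\mathbb P(Z\ge\beta L/m)$ for $\beta>1$.*

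## 3. Error analysis for an arbitrary input matrix

### 3.1. General settings

Fix a block size $1\le b\le m$ and split the rows into $\lceil m/b\rceil$ blocks of at most $b$ rows. Each inner product is evaluated in any order within a block, and the block results are added from left to right. The case $b=1$ is recursive summation, with or without fused multiply-add.

**Definition 1.** Let $X\ne0$ be a real matrix. Let $t_k^{ij}$ be the exact contribution of block $k$ to $X_i^\top X_j$, omitting blocks in which every product is zero. The *collision numbers* are

$$N_{ij}=\#\big\{(k,l):|t_k^{ij}-t_l^{ij}|\le u\|X_i\|_2\|X_j\|_2\big\},\qquad N(X)=\sum_{i,j}N_{ij}\frac{\|X_i\|_2^2\|X_j\|_2^2}{\|X\|_F^4}.$$

Thus $N(X)$ is a weighted mean of the $N_{ij}$. Let $z$ be uniform on $[1,2]$ and put

$$\widehat X=\mathrm{fl}\big(\mathrm{fl}(\sqrt z)\,X\big). \tag{3.1}$$

The matrix $X$ is fixed, and $z$ is the only random quantity in this section.

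### 3.2. The error analysis based on collisions

**Theorem 1** (The Gram matrix). *For every $X$ and $b$, the computed Gram matrix $G$ of $\widehat X$ satisfies*

$$\left(\mathbb E\,\frac{\|G-\widehat X^\top\widehat X\|_F^2}{\|\widehat X\|_F^4}\right)^{1/2}\le\varepsilon_X:=\Big(11(6+\ln m)\sqrt{N(X)}+3b\Big)u. \tag{3.2}$$

**Theorem 2** (Sharpness). *There are absolute constants $c,q_0>0$ with the following property. Let $q\ge q_0$ and $r\ge1$ be integers, and put $K=q^q$, $m=Kr+1$ and $b=1$. There is $X\in\mathbb R^{m\times1}$ such that, for all sufficiently small $u$, $N(X)=Kr^2+1$ and the left side of (3.2) is at least $c\sqrt{N(X)}\,u\ln\ln K$.*

For $r=1$ we have $N(X)=m$. So even without repeated terms, the error can exceed the prediction of the randomized model by a factor of order $\ln\ln m$.

**Theorem 3** (CholeskyQR2 and Shifted CholeskyQR3). *Let $X$ be a floating-point matrix with $\sigma=\sigma_{\min}(X)>0$, and let $\omega=mnu+n(n+1)u\le1/100$. Suppose that the first Gram matrix satisfies $\|G-X^\top X\|_2\le\varepsilon\|X\|_F^2$, and put $\varepsilon'=\varepsilon+2(n+1)u$.*

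*(i) If $\sigma^2\ge2\varepsilon'\|X\|_F^2$, then CholeskyQR2 completes.*

*(ii) If $2\varepsilon'\|X\|_F^2\le s\le\|X\|_F^2/(100n)$ and $\sigma\ge8\sqrt{s\omega}$, then Shifted CholeskyQR3 completes.*

*In both cases, with an absolute constant $C$,*

$$\|Q^\top Q-I\|_2\le60\omega,\qquad\|QR-X\|_F\le Cn^2u\|X\|_2.$$

*For the input (3.1), the hypothesis on $G$ holds with $\varepsilon=\eta\varepsilon_X$ with probability at least $1-\eta^{-2}$.*

Table 1 compares the available values of $\varepsilon$, and hence of the shift.

**Table 1.** The order of $\varepsilon$ for recursive summation.

| Type of analysis | What is random | Order of $\varepsilon$ |
|---|---|---|
| Deterministic [9] | nothing | $mu$ |
| Randomized model [6] | every rounding error in $G$, by assumption | $\sqrt m\,u$ |
| Theorem 1 | one scale factor | $\sqrt{N(X)}\,u\ln m$ |
| Theorems 4 and 5 | the left singular vectors | $\sqrt m\,u+(mu)^{3/2}$, attained |

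### 3.3. Lemmas for proving Theorem 1 and Theorem 3

Fix $i,j$ and write $\nu=\|X_i\|_2\|X_j\|_2$ and $N=N_{ij}$. Let $t_1,\dots,t_M$ be the terms in Definition 1, and let $S_k$ be their partial sums. Omitted blocks cause no error, so we may assume $M\ge1$. Note that $\sum_k|t_k|\le\nu$ and $N\ge M$.

**Lemma 5.** *We have $M^3u\le16.1N$. Moreover, for $0<h\le4u\nu$, integers $p\ge1$, intervals $I_k\subset[1,2]$ and complex numbers $|c_k|\le1$,*

$$\int_1^2\Big|\sum_kc_k\mathbf 1_{I_k}(z)e^{2\pi\mathrm ipzt_k/h}\Big|^2dz\le N\Big(3+\frac{4+3\ln m}{p}\Big). \tag{3.3}$$

*Proof.* At least $M/2$ terms lie in $[-2\nu/M,2\nu/M]$. This interval is covered by at most $4.02/(Mu)$ intervals of length $u\nu$. The Cauchy–Schwarz inequality gives $N\ge(M/2)^2Mu/4.02$, which proves the first claim.

Each $I_k\cap I_l$ is an interval, so the left side of (3.3) is at most

$$\sum_{k,l}\min\Big(1,\frac{4u\nu}{\pi p|t_k-t_l|}\Big).$$

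Divide the line into cells of length $u\nu$. The squares of the cell counts sum to at most $N$. By Cauchy–Schwarz, at most $N$ ordered pairs have any prescribed difference of cell indices.

Pairs in equal or adjacent cells therefore contribute at most $3N$. Pairs with index difference $\pm(d+1)$, $1\le d\le m$, contribute at most $8N/(\pi pd)$. There are at most $M^2\le mN$ other pairs, and each contributes at most $4/(\pi pm)$. The total is at most $3N+4N(3+2\ln m)/(\pi p)$. ∎

**Lemma 6.** *The computed entry $G_{ij}$ satisfies*

$$\Big\|\frac{G_{ij}-zS_M}{z}\Big\|_{L^2[1,2]}\le\Big((58+10.3\ln m)\sqrt N+2.04b\Big)u\nu.$$

*Proof.* Let $\hat t_k$ be the computed terms and $\hat S_k=\mathrm{fl}(\hat S_{k-1}+\hat t_k)$, with $\hat S_0=0$. Each product undergoes at most $b+4$ roundings on its way into $\hat t_k$. Hence $|\hat t_k-zt_k|\le\delta_k$, where the $\delta_k$ do not depend on $z$ and

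$$\sum_k\delta_k\le2.04(b+4)u\nu.$$

Since $M+b\le m+1$, the usual worst-case analysis puts both $\hat S_k$ and $\hat S_{k-1}+\hat t_k$ within $z\Delta$ of $zS_k$, where

$$\Delta=1.02(M+b+4)u\nu\le0.03\nu.$$

Put $\rho_k=\Delta+|t_k|$. The interval $z[S_k-\rho_k,S_k+\rho_k]$ contains both $\hat S_{k-1}$ and $\hat S_{k-1}+\hat t_k$. Call step $k$ *bad* if this interval contains zero or an endpoint of a binade.

*Step 1: reduction to a Fourier sum.* Put $h_k=2u\,\mathrm{ufp}(zS_k)$, $\theta=m^{-1/2}$ and

$$\phi_\pm(x)=\frac1\theta\int_0^\theta\psi(x\pm w)\,dw.$$

If step $k$ is not bad, then $(\hat S_k-\hat S_{k-1})/h_k$ is an integer nearest to $\hat t_k/h_k$. For $w>0$ it lies between the roundings of $(zt_k-\delta_k)/h_k-w$ and $(zt_k+\delta_k)/h_k+w$. Averaging over $w$ gives

$$\pm(\hat S_k-\hat S_{k-1}-zt_k)\le\delta_k+\frac{\theta h_k}2\pm h_k\phi_\pm\Big(\frac{zt_k\pm\delta_k}{h_k}\Big). \tag{3.4}$$

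The last term is read as zero if $h_k=0$, and its modulus is always at most $uz|S_k|$. At a bad step the left side is at most $\delta_k+uz(|S_k|+\Delta)$. So (3.4) holds there after adding $uz(2|S_k|+\Delta)$ on the right. Summing over $k$ and using $\theta M\le\sqrt N$, we obtain

$$\frac{|G_{ij}-zS_M|}z\le\sum_k\delta_k+\sqrt N\,u\nu+B+\max_\pm|F_\pm|, \tag{3.5}$$

where

$$B=u\sum_{k\text{ bad}}(2|S_k|+\Delta),\qquad F_\pm=\sum_kh_k\phi_\pm\Big(\frac{zt_k\pm\delta_k}{h_k}\Big).$$

*Step 2: the bad steps.* If $|S_k|\ge2\rho_k$, the set of bad $z\in[1,2]$ has $dz/z$-measure at most

$$\ln\frac{|S_k|+\rho_k}{|S_k|-\rho_k}\le\frac{2.2\rho_k}{|S_k|}.$$

Thus $|S_k|\,\mathbb P(k\text{ bad})\le4.4\rho_k$, and this is trivial if $|S_k|<2\rho_k$. Using $M(b+4)u\le6mu\le0.1$, we get

$$\mathbb EB\le u(8.8\nu+9.8M\Delta)\le10(1+M^2u)u\nu.$$

Also $B\le2.03Mu\nu$. By Lemma 5,

$$\mathbb EB^2\le20.3(M+M^3u)u^2\nu^2\le19^2Nu^2\nu^2. \tag{3.6}$$

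*Step 3: the Fourier sum.* By (1.2), $\phi_\pm(x)=\operatorname{Im}\sum_{p\ge1}\beta_p^\pm e^{2\pi\mathrm ipx}$ with

$$|\beta_p^\pm|\le\frac1{\pi p}\min\Big(1,\frac{\sqrt m}{\pi p}\Big).$$

Hence $\sum_p|\beta_p^\pm|\le0.53+0.16\ln m$ and $\sum_p|\beta_p^\pm|p^{-1/2}\le0.84$.

The nonzero values of $h_k$ are powers of two $h\le4u\nu$, and these powers sum to at most $8u\nu$. For each $h$, the set $I_k=\{z:h_k=h\}$ is an interval. The offsets $\delta_k$ contribute only phases that do not depend on $z$. Applying (3.3) for each $h$ and $p$ gives

$$\|F_\pm\|_{L^2}\le8u\nu\sqrt N\sum_p|\beta_p^\pm|\Big(\sqrt3+\frac{2+0.75\ln m}{\sqrt p}\Big)\le8u\nu\sqrt N\,(2.6+0.91\ln m).$$

The maximum over the two signs costs a factor $\sqrt2$. Inserting this and (3.6) into (3.5) proves the lemma. ∎

**Lemma 7** (One pass). *Use the notation of Theorem 3 and put $F=\|X\|_F^2$. Suppose that*

$$0\le s\le F/(100n),\qquad\sigma^2+s\ge2\varepsilon'F,\qquad\sigma^2\ge100n^3u^2F.$$

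*Then Algorithm 1 completes with $\|W\|_2\le1.68$, $\|Y\|_2\le1.3\|X\|_2$ and*

$$\kappa_2(W)\le3.1\sqrt{1+s/\sigma^2},\qquad\|WY-X\|_F\le2n^2u\|X\|_2.$$

*If $s=0$, then also $\|W^\top W-I\|_2\le2\varepsilon'F/\sigma^2+9n^{3/2}u\sqrt F/\sigma$.*

*Proof.* The matrix $A=\mathrm{fl}(G+sI)$ has $\operatorname{tr}A\le1.03F$ and $\|A-G-sI\|_2\le1.03uF$. By Lemma 2 the factorization completes, $\|Y\|_F^2\le1.05F$, and $\|Y^\top Y-X^\top X-sI\|_2\le\varepsilon'F$. Therefore

$$\tfrac12(X^\top X+sI)\preceq Y^\top Y\preceq\tfrac32(X^\top X+sI).$$

This bounds $\|Y\|_2$. With $\chi=\sigma/\sqrt{\sigma^2+s}$, it also gives

$$\|Y^{-1}\|_2\le\sqrt2\,\chi/\sigma,\qquad\|XY^{-1}\|_2\le\sqrt2,\qquad\sigma_{\min}(XY^{-1})\ge\sqrt{2/3}\,\chi.$$

By Lemma 1, $\|WY-X\|_F\le1.1n^{3/2}u\sqrt F\,\|W\|_2$. Hence

$$\|W-XY^{-1}\|_2\le1.56\,\frac{n^{3/2}u\sqrt F}{\sigma}\,\chi\|W\|_2\le0.156\chi\|W\|_2.$$

It follows that $\|W\|_2\le1.68$ and $\sigma_{\min}(W)\ge0.55\chi$, which gives the condition number and the residual. If $s=0$, the Gram matrix of $XY^{-1}$ is within $2\varepsilon'F/\sigma^2$ of $I$. It is within $(1.68+\sqrt2)\|W-XY^{-1}\|_2$ of $W^\top W$, which gives the last claim. ∎

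### 3.4. Proof of Theorem 1

We have $|\widehat X_i^\top\widehat X_j-zS_M|\le4.01uz\nu$. By Lemma 6, the $L^2$ norm of $(G-\widehat X^\top\widehat X)_{ij}/z$ is at most

$$\big((62.1+10.3\ln m)\sqrt{N_{ij}}+2.04b\big)u\|X_i\|_2\|X_j\|_2.$$

Take the Euclidean norm over $(i,j)$ and use $\|\widehat X\|_F^2\ge0.996z\|X\|_F^2$. ∎

### 3.5. Proof of Theorem 2

Let $p_1,\dots,p_q$ be the first $q$ odd primes. Let $\mathcal K$ consist of the $K$ integers $\prod_ip_i^{a_i}$ with $0\le a_i<q$. By Mertens' theorem,

$$\sum_{k,l\in\mathcal K}\frac{\gcd(k,l)^2}{kl}=\prod_{i\le q}\ \sum_{0\le a,a'<q}p_i^{-|a-a'|}\ge K\prod_{i\le q}\Big(1+\frac{2(1-1/q)}{p_i}\Big)\ge cK\ln^2q.$$

For odd $k,l$, Parseval's identity and (1.2) give Franel's formula

$$\int_0^1\psi(ky)\psi(ly)\,dy=\frac{\gcd(k,l)^2}{12kl}.$$

The function $\Psi(y)=\sum_{k\in\mathcal K}\psi(ky)$ has period one and is odd almost everywhere. Its positive part therefore has $L^2[0,1]$ norm at least $c\sqrt K\ln q$.

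Let the first entry of $X$ be $1$. Let the other entries be $\sqrt{\lambda k}$, $k\in\mathcal K$, each repeated $r$ times, with $\lambda$ chosen so that their squares sum to $1/4$. For small $u$ only equal terms collide, so $N(X)=Kr^2+1$.

For $z\in[1.1,1.5]$ and small $u$, all computed partial sums lie in $(1,2)$, where the spacing is $2u$. The computed term belonging to $k$ exceeds $(z-8u)\lambda k$. With $y=\lambda(z-8u)/(2u)$, it increases the sum by at least $(z-8u)\lambda k+2u\psi(ky)$. Hence

$$G-\widehat X^\top\widehat X\ge2ur\Psi(y)-Cu$$

with an absolute $C$. As $u\to0$, $y$ becomes uniformly distributed modulo one. The root mean square error is thus at least $cur\sqrt K\ln q$ for $q\ge q_0$. Since $\|\widehat X\|_F^2\le3$ and $\ln q\asymp\ln\ln K$, the theorem follows. ∎

### 3.6. Proof of Theorem 3

Note that $n^2u\le\omega/2$. If $s=0$, the last hypothesis of Lemma 7 follows from $\sigma^2\ge2\varepsilon'F\ge4nuF$. In the first pass of (ii), it follows from $\sigma^2\ge64s\omega\ge512n^3u^2F$. So the lemma applies to the first pass in both cases.

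In later passes take $\varepsilon=\gamma_m$, so that $n\varepsilon'\le2\omega$. The lemma then applies to any input $W$ with $4\omega\kappa_2(W)^2\le1$. This holds if $\kappa_2(W)\le3.1$. It also holds after the shifted pass, because there $4\omega\kappa_2(W)^2\le38.5(\omega+1/64)<1$.

The input of the last pass thus has condition number at most $3.1$, and

$$\|Q^\top Q-I\|_2\le38.5\omega+28n^2u\le60\omega.$$

The matrix $QR-X$ is a sum of the residuals of the passes and the errors in multiplying the triangular factors, each multiplied by the remaining factors. By Lemmas 1 and 7, every term has Frobenius norm at most $Cn^2u\|X\|_2$. The last statement follows from Theorem 1 and Chebyshev's inequality. ∎

**Remark 1.** Theorem 1 applies to structured and ill-conditioned matrices. For the Vandermonde matrix with entries $(1+k/m)^j$, $1\le j\le n$, and $b=1$, consecutive terms differ by at least $2/m$ and $\nu\le4^nm$. Hence $N(X)\le m+4^nm^3u$. Conversely, by Lemma 5, every matrix without zero entries has $\sqrt{N(X)}\,u\ge c(\sqrt m\,u+(mu)^{3/2})$ when $b=1$. The next section shows that the second term is a real effect.

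## 4. The exact error law for the standard test matrices

### 4.1. General settings

In this section $b=1$ and

$$X=\mathrm{fl}(OT). \tag{4.1}$$

Here $O$ is uniformly distributed on the $m\times n$ matrices with orthonormal columns, $T\in\mathbb R^{n\times n}$ is deterministic with nonzero columns, and the exact product is rounded entrywise. The choice $T=\Sigma H^\top$ gives the test ensemble of [4, 6]. Put

$$\varepsilon_m=\sqrt m\,u+(mu)^{3/2}.$$

In all limits, $n$ is fixed, $m\to\infty$ and $mu\to0$, while $u$, $T$ and $s$ may depend on $m$. Note that $u=o(\varepsilon_m)$ and $\varepsilon_m=o(mu)$. Theorems 5 and 6 assume that $T$ converges to a matrix with nonzero columns, and that

$$\frac{(mu)^{3/2}}{\varepsilon_m}\to\tau\in[0,1],\qquad\frac{\sin^2\angle(T_i,T_j)}{mu}\to\infty\quad(i\ne j). \tag{4.2}$$

Thus $\tau=0$ if $m\ll u^{-1/2}$, and $\tau=1$ if $m\gg u^{-1/2}$. The limit of $T$ may be singular, even of rank one. Write $\alpha_{ij}=\lim T_i^\top T_j$, and define

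$$V(\alpha)=\frac13\int_0^1\mathrm{ufp}(\alpha x)^2\,dx,\qquad D(\alpha)=\frac{c_0}{\sqrt\alpha}\int_0^1\mathrm{ufp}(\alpha x)^{3/2}\,dx,$$

where $c_0=(1-2^{-1/2})\zeta(3/2)\pi^{-3/2}$. Direct integration gives $V(1)=1/21$, the bounds $0.0295\alpha\le D(\alpha)\le0.0368\alpha$ for $\alpha>0$, and

$$c_*:=D(1)=\frac{(1-2^{-1/2})\,\zeta(3/2)}{\pi^{3/2}(2^{5/2}-1)}=0.0295\ldots$$

### 4.2. The error of the Gram matrix, breakdown and orthogonality

**Theorem 4** (A bound for finite $m$). *For every $T$ and $\eta\ge4$, with probability at least $1-5n^2e^{-\eta^2/2}$,*

$$|G_{ij}-X_i^\top X_j|\le\big(3\eta\sqrt m\,u+30(mu)^{3/2}\big)\|X_i\|_2\|X_j\|_2\qquad\text{for all }i,j.$$

Theorem 3 therefore applies with $\varepsilon=3\eta\sqrt m\,u+30(mu)^{3/2}$. In particular, the shift (1.1) is large enough whenever $m\le\eta u^{-1/2}/12$. For double precision and $\eta=8$, this includes all $m\le6\cdot10^7$.

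**Theorem 5** (The limit law). *Under (4.2),*

$$\frac{G-X^\top X}{\varepsilon_m}\ \longrightarrow\ (1-\tau)\,\Xi-\tau\mathbf D\qquad\text{in law.}$$

*Here $\mathbf D=\operatorname{diag}(D(\alpha_{ii}))$, and $\Xi$ is symmetric with independent entries $\Xi_{ij}\sim\mathcal N(0,V(\alpha_{ij}))$ for $i\le j$.*

**Theorem 6** (Breakdown). *Assume (4.2) and $n\ge2$. Suppose that $(\sigma_n(T)^2+s)/\varepsilon_m\to x<\infty$ in probability, and that unit right singular vectors for $\sigma_n(T)$ converge to $v$. Let $P_m$ be the probability that the Cholesky factorization in Algorithm 1 completes.*

*(i) If $\tau=1$, then $P_m\to0$ when $x<v^\top\mathbf Dv$, and $P_m\to1$ when $x>\|\mathbf D\|_2$.*

*(ii) If $\sigma_{n-1}(T)^2/\varepsilon_m\to\infty$, then*

$$P_m\to\mathbb P\big(x+(1-\tau)v^\top\Xi v>\tau v^\top\mathbf Dv\big),$$

*except possibly when $\tau=1$ and $x=v^\top\mathbf Dv$.*

For unit columns and $m\gg u^{-1/2}$, part (i) gives a sharp threshold at $\sigma_n(T)^2+s=c_*(mu)^{3/2}$.

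**Theorem 7** (Loss of orthogonality). *Let $\|T\|_2=1$ and $\kappa=\kappa_2(T)$. Suppose that*

$$\frac{m^2u}{\ln m}\to\infty,\qquad\kappa^2(mu)^{3/2}\to0,\qquad\kappa u\ln^2m=o\big((mu)^{3/2}\big). \tag{4.3}$$

*Then CholeskyQR2 completes with probability tending to one, and*

$$\frac{Q^\top Q-I}{(mu)^{3/2}}\to c_*I\qquad\text{in probability.}$$

*The same limit holds after any fixed number of further unshifted passes.*

If $m\ge u^{-3/5}$, the second condition in (4.3) implies the third.

### 4.3. Lemmas for proving Theorem 4–Theorem 7

For a density $g$, put $\Lambda_g(d)=\int|g(y+d)-g(y)|\,dy$.

**Lemma 8.** *If $Z$ has density $g$ and $|Z|\le y_0$, then $|\mathbb E\,e(Z)|\le\int_0^{2uy_0}\Lambda_g(w)\,dw$.*

*Proof.* Put $h=2u\,\mathrm{ufp}(y_0)$ and divide $[-2\,\mathrm{ufp}(y_0),2\,\mathrm{ufp}(y_0)]$ into cells $I$ of length $h$. Their endpoints are floating-point numbers, and $|e|\le h/2$ on them. The integral of $e$ between consecutive floating-point numbers is zero, so $\int_Ie=0$. Subtracting from $g$ its mean on each cell gives

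$$|\mathbb E\,e(Z)|\le\frac12\sum_I\int_I\int_I|g(y)-g(y')|\,dy\,dy'\le\int_0^h\Lambda_g(w)\,dw.\qquad∎$$

Let $o_k^\top$ be the rows of $O$, and let $\mathbb E_{k-1}$ condition on the first $k-1$ of them. Put

$$L=m-k+1,\qquad M_k=I-\sum_{l<k}o_lo_l^\top.$$

For $a,a'\in\mathbb R^n$, put

$$t_k=(o_k^\top a)(o_k^\top a'),\qquad A_k=\|M_k^{1/2}a\|_2\|M_k^{1/2}a'\|_2,\qquad\vartheta_k=\angle(M_k^{1/2}a,M_k^{1/2}a').$$

The last $L$ rows have Gram matrix $M_k$, and their conditional law is invariant under orthogonal transformations of $\mathbb R^L$. Thus $o_k^\top a$ and $o_k^\top a'$ are distributed as the inner products of a uniform unit vector with two fixed vectors. Polar coordinates in a plane containing those two vectors give

$$t_k=\tfrac12A_kr^2(\cos\vartheta_k+\cos\varphi). \tag{4.4}$$

Here $\varphi$ is uniform and is independent of $r^2\sim\mathrm{Beta}(1,L/2-1)$. For $L\ge4$, the density of $r^2$ is nonincreasing and at most $L/2$. Moreover,

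$$\mathbb Er^2=\frac2L,\qquad\mathbb Er^{-1}=\frac{\sqrt\pi\,\Gamma(L/2)}{\Gamma((L-1)/2)}\le\sqrt{\frac{\pi L}2}.$$

**Lemma 9.** *Let $L\ge4$ and $A_k>0$. Let $S$ be determined by the first $k-1$ rows, with $|S|+A_k\le y_0$. Then*

$$|\mathbb E_{k-1}e(S+t_k)|\le9.5\,(uy_0)^{3/2}(L/A_k)^{1/2}, \tag{4.5}$$

$$|\mathbb E_{k-1}e(S+t_k)|\le C(uy_0)^{7/4}(L/A_k)^{3/4}(\sin\vartheta_k)^{-1/2}. \tag{4.6}$$

*In (4.5), $S$ may also depend on $r$.*

*Proof.* If $g\ge0$ is supported on an interval and is monotone there, then $\Lambda_g(d)$ is twice the largest mass of an interval of length $d$.

Given $r$, the variable (4.4) has an arcsine density on an interval of length $A_kr^2$. This density has two monotone pieces. Each gives mass at most $\sqrt{d/(A_kr^2)}$ to an interval of length $d$. Hence $\Lambda_g(d)\le4\sqrt{d/A_k}\,/r$. Lemma 8 and the bound on $\mathbb Er^{-1}$ give (4.5).

Given $\varphi$, the density is monotone and at most $L/(A_k|\cos\vartheta_k+\cos\varphi|)$. Since $\min(1,y)\le y^{3/4}$,

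$$\Lambda_g(d)\le2(dL/A_k)^{3/4}|\cos\vartheta_k+\cos\varphi|^{-3/4}.$$

By symmetry it suffices to average $|\cos\vartheta-\cos\varphi|^{-3/4}$ over $\varphi\in[0,\pi]$ for $0<\vartheta\le\pi/2$. There $|\cos\vartheta-\cos\varphi|\ge c|\varphi^2-\vartheta^2|$, and $\int_0^\infty|\varphi^2-\vartheta^2|^{-3/4}d\varphi=C\vartheta^{-1/2}$. Lemma 8 now gives (4.6). ∎

For the limit theorems we compare the computation with the recursion

$$S_0=0,\qquad S_k=\mathrm{fl}(S_{k-1}+t_k+\delta),\qquad\xi_k=e(S_{k-1}+t_k+\delta), \tag{4.7}$$

where $\delta$ is a real number. It satisfies $S_m=a^\top a'+m\delta+\sum_k\xi_k$.

Call a deterministic sequence of triples $(a,a',\delta)$ *admissible* if

- $a$ and $a'$ have nonzero limits, and $m\delta=o(\varepsilon_m)$;
- either $a=a'$ throughout, or $\sin^2\angle(a,a')/(mu)\to\infty$.

Put $\alpha=\lim a^\top a'$. Since $\sum_k|t_k|\le\|a\|_2\|a'\|_2$, every outcome satisfies

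$$S_k=O(1),\qquad\xi_k=O(u),\qquad S_{k-1}=a^\top(I-M_k)a'+O(mu). \tag{4.8}$$

Let $\Omega$ be the event that

$$\|(m/L)M_k-I\|_2\le m^{-1/16}\ \text{ whenever }L\ge m^{1/4},\qquad\max_k\|o_k\|_2^2\le\frac{\ln^2m}m.$$

Apply Lemma 4 to the unit vectors $O_i$ and $(O_i+O_j)/\sqrt2$, $i\neq j$. A union bound gives $\mathbb P(\Omega)\to1$. We never condition on $\Omega$. We only evaluate conditional moments at outcomes in $\Omega$.

**Lemma 10** (The drift). *For an admissible sequence, uniformly on $\Omega$,*

$$\sum_k\mathbb E_{k-1}\xi_k=-\mathbf 1_{a=a'}D(\alpha)(mu)^{3/2}+o(\varepsilon_m).$$

*Proof.* The steps with $L<m^{1/4}$ contribute $O(m^{1/4}u)=o(\varepsilon_m)$. At all other steps, $L/A_k=O(m)$ and $\sin\vartheta_k\ge\frac12\sin\angle(a,a')$. By (4.5),

$$|\mathbb E_{k-1}\xi_k|=O(u\sqrt{mu}). \tag{4.9}$$

If $a\ne a'$, then (4.6) bounds the sum over these steps by

$$C(mu)^{3/2}\Big(\frac{mu}{\sin^2\angle(a,a')}\Big)^{1/4}=o(\varepsilon_m).$$

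We next make a reduction that is valid whenever $\alpha\ne0$. Fix a small $\mu>0$. Call $k$ *regular* if $k\le(1-\mu)m$ and $k|\alpha|/m$ has distance at least $\mu$ from every power of two. The limiting proportion of other steps tends to zero with $\mu$.

For regular $k$, (4.8) gives $S_{k-1}=k\alpha/m+o(1)$, and (4.4) gives $\mathbb E_{k-1}|t_k|=O(1/m)$. If $|t_k|\le\mu/2$, the addition stays in the binade of $k\alpha/m$. Ties have probability zero. Hence, outside an event of conditional probability $O(1/m)$,

$$\xi_k=h\,\psi\big((t_k+\delta)/h\big),\qquad h=2u\,\mathrm{ufp}(k\alpha/m)\asymp u. \tag{4.10}$$

The exceptional events change the sum of the conditional means by $O(u)$.

Now let $a=a'$. Then $t_k=y^2$, where $y$ has conditional density

$$f(y)=f(0)(1-y^2/A_k)_+^{(L-3)/2},\qquad f(0)=(1+o(1))\sqrt{\frac m{2\pi\alpha}}.$$

The density of $y^2$ is nonincreasing, and $|\delta|=o(h)$. For $i\ge1$, the probability that $y^2$ is within $|\delta|$ of $(i-\frac12)h$ is therefore at most $8|\delta|/h$ times the probability that it lies in $[(i-1)h,(i-\frac34)h]$. So deleting $\delta$ in (4.10) changes the conditional mean by at most $9|\delta|$. The total change is $o(\varepsilon_m)$. Next,

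$$\mathbb E_{k-1}h\psi(y^2/h)=2h^{3/2}f(0)\int_0^\infty\psi(w^2)\,(1-hw^2/A_k)_+^{(L-3)/2}\,dw.$$

The weight is monotone and lies in $[0,1]$. It tends to one locally uniformly, because $hL/A_k=O(mu)$. The improper integral of $\psi(w^2)$ converges by Dirichlet's test. By Abel's test, the weighted integral therefore tends to

$$\int_0^\infty\psi(w^2)\,dw=\lim_{P\to\infty}\Big(\frac23P^{3/2}-\sum_{i=1}^P\sqrt{i-\tfrac12}\Big)=-\zeta(-\tfrac12,\tfrac12)=-\frac{c_0\sqrt\pi}4.$$

Here we integrated up to $\sqrt P$, and used $\zeta(\lambda,\frac12)=(2^\lambda-1)\zeta(\lambda)$ and $\zeta(-\frac12)=-\zeta(\frac32)/(4\pi)$.

Apart from the negligible errors above, a regular step thus contributes

$$-(c_0+o(1))\,u^{3/2}\sqrt{m/\alpha}\;\mathrm{ufp}(k\alpha/m)^{3/2}.$$

Sum over the regular steps, bound the others by (4.9), and let first $m\to\infty$ and then $\mu\to0$. ∎

**Lemma 11** (The covariances). *Assume (4.2) and $m\delta=o(\varepsilon_m)$. Let $\xi_k^{ij}$ belong to the triple $(T_i,T_j,\delta)$. Then, uniformly on $\Omega$,*

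$$\frac1{mu^2}\sum_k\operatorname{Cov}_{k-1}\big(\xi_k^{ij},\xi_k^{i'j'}\big)\to\begin{cases}V(\alpha_{ij}),&\{i,j\}=\{i',j'\},\\0,&\text{otherwise.}\end{cases}$$

*Proof.* We may discard the steps with $L<m^{1/4}$. By (4.9), products of conditional means are $o(u^2)$. If $\alpha_{ij}=0$, then $\mathbb E_{k-1}(\xi_k^{ij})^2\le u^2\,\mathbb E_{k-1}(S_{k-1}+t_k+\delta)^2=o(u^2)$, and the claim follows. So assume that both $\alpha_{ij}$ and $\alpha_{i'j'}$ are nonzero.

Since $\xi_k=O(u)$, it suffices to treat the steps that are regular for both entries and then let $\mu\to0$. Use (4.10), with terms $t,t'$ and spacings $h,h'$.

Conditionally, $g=\sqrt m\,o_k$ is $(mM_k/L)^{1/2}$ times the first $n$ coordinates of a uniform vector on the sphere of radius $\sqrt L$. Its density converges to the standard Gaussian density. By Scheffé's lemma, its law converges in total variation, uniformly over these steps.

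For integers $(p,p')\ne(0,0)$, the quantity $pt/h+p't'/h'$ is the quadratic form

$$g^\top Bg=\frac{p\,(T_i^\top g)(T_j^\top g)}{mh}+\frac{p'\,(T_{i'}^\top g)(T_{j'}^\top g)}{mh'}.$$

Suppose that the two index sets differ. After renaming, $i'\notin\{i,j\}$. If $p=0$, then $\|B\|_2\ge c/(mu)$. If $p\ne0$, restriction to $T_{i'}^\perp$ gives

$$\|B\|_2\ge c\,\frac{\sin\angle(T_i,T_{i'})\,\sin\angle(T_j,T_{i'})}{mu}.$$

In both cases $\|B\|_2\to\infty$. For standard Gaussian $g$,

$$\big|\mathbb Ee^{2\pi\mathrm ig^\top Bg}\big|=\det(I+16\pi^2B^2)^{-1/4}\to0.$$

By Weyl's criterion, $\big((t+\delta)/h,(t'+\delta)/h'\big)$ becomes uniform on the torus. As $\psi$ is bounded, continuous almost everywhere and of mean zero, the conditional covariance is $o(u^2)$.

For a single entry, the same argument makes $(t+\delta)/h$ uniform modulo one. The conditional variance is then $h^2/12+o(u^2)$, and the Riemann sum tends to $V(\alpha_{ij})$. ∎

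### 4.4. Proof of Theorem 4

If $\eta\ge\sqrt m$, Lemma 1 gives the claim. So let $\eta<\sqrt m$. Take $a=T_i$, $a'=T_j$ and $\nu=\|a\|_2\|a'\|_2$.

Let $\hat t_k$ and $\hat S_k$ be the computed terms and sums, and put $\hat\xi_k=e(\hat S_{k-1}+\hat t_k)$. Then $|\hat\xi_k|\le1.02u\nu$, and $G_{ij}-X_i^\top X_j$ is within $1.01u\nu$ of $\sum_k\hat\xi_k$.

In the representation (4.4), $|\hat t_k-t_k|\le\delta:=3.01uA_kr^2$. Since $\mathrm{fl}$ is monotone,

$$e(\hat S_{k-1}-\delta+t_k)-2\delta\le\hat\xi_k\le e(\hat S_{k-1}+\delta+t_k)+2\delta.$$

By Cauchy–Schwarz, $\sum_{l<k}|t_l|+A_k\le\nu$. So (4.5) applies with $y_0=1.02\nu$, and for $L\ge4$,

$$|\mathbb E_{k-1}\hat\xi_k|\le9.5(1.02u\nu)^{3/2}\sqrt{L/A_k}+12.04\,u\nu/L. \tag{4.11}$$

Apply Lemma 4 with $\beta=1/9$ to every column of $OT$ and every $L>\eta\sqrt m$. Outside an event of probability at most $n\sum_{L>\eta^2}e^{-L/2}\le2.6ne^{-\eta^2/2}$, we have $A_k\ge\nu L/(9m)$ for all these $L$ and all $i,j$. The sum of (4.11) over these steps is then at most

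$$\big(29.4(mu)^{3/2}+0.76\eta\sqrt m\,u\big)\nu.$$

The remaining conditional means contribute at most $1.02\eta\sqrt m\,u\nu$. By Lemma 3 the centered sum obeys the same bound, except with probability $2e^{-\eta^2/2}$.

Add these estimates and use $\|X_i\|_2\|X_j\|_2\ge0.998\nu$. A union bound over $i\le j$ completes the proof. ∎

### 4.5. Proof of Theorem 5

Take $\delta=Cu\ln^2m/m$, with $C$ so large that $|\hat t_k-t_k|\le\delta$ on $\Omega$ for all entries and steps. Let $G^\pm$ be the matrices of final values of (4.7) for the admissible triples $(T_i,T_j,\pm\delta)$. Monotonicity of $\mathrm{fl}$ and induction on $k$ give $G^-\le G\le G^+$ entrywise on $\Omega$.

The centered errors divided by $\sqrt m\,u$ are martingale differences of size $O(m^{-1/2})$. By Lemmas 3 and 11, their sums converge jointly to $\Xi$. By Lemma 10, both $(G^+-T^\top T)/\varepsilon_m$ and $(G^--T^\top T)/\varepsilon_m$ converge in law to $(1-\tau)\Xi-\tau\mathbf D$.

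The joint distribution function of $(G-T^\top T)/\varepsilon_m$ lies between those of these two matrices, up to $\mathbb P(\Omega^c)$. It therefore has the same limit. Finally, $X^\top X-T^\top T=O(u)=o(\varepsilon_m)$. ∎

### 4.6. Proof of Theorem 6

By Theorem 5, the matrix being factored is

$$A=\mathrm{fl}(G+sI)=T^\top T+sI+\varepsilon_m\Theta_m,$$

where $\Theta_m\to(1-\tau)\Xi-\tau\mathbf D$ in law. By Lemma 2, on the event $s\le1$ the factorization completes if $\lambda_{\min}(A)>Cu$ and breaks down if $\lambda_{\min}(A)<-Cu$. This window is $o(\varepsilon_m)$.

If $v_m$ is the singular vector, then

$$\lambda_{\min}(\Theta_m)\le\frac{\lambda_{\min}(A)-\sigma_n(T)^2-s}{\varepsilon_m}\le v_m^\top\Theta_mv_m.$$

This proves (i).

In (ii), the gap $\sigma_{n-1}(T)^2-\sigma_n(T)^2$ is of larger order than $\varepsilon_m$, and $\Theta_m$ is bounded in probability. First-order perturbation of a simple eigenvalue shows that the upper bound is attained up to $O(\varepsilon_m\|\Theta_m\|_2^2/\sigma_{n-1}(T)^2)$. Hence

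$$\lambda_{\min}(A)/\varepsilon_m\to x+(1-\tau)v^\top\Xi v-\tau v^\top\mathbf Dv\qquad\text{in law.}$$

The diagonal entries of $\Xi$ have positive variance. So the limit has no atom at zero outside the excluded case, and (ii) follows. ∎

**Remark 2** (Failure of the probabilistic shift). Fix $n\ge3$ and an orthogonal $H$ whose first column has no zero entry and whose first two columns have no zero $2\times2$ minor. Almost every $H$ qualifies. Take the test matrix of [6],

$$T=\operatorname{diag}(1,\sigma^{1/(n-1)},\dots,\sigma)H^\top,\qquad\sigma=(mu)^{7/8},\qquad m=\lfloor u^{-3/4}\rfloor,$$

and the shift (1.1) with $\eta=\ln m$. Then $\sin^2\angle(T_i,T_j)\ge c\sigma$, so (4.2) holds with $\tau=1$. Also $x=0$. By Theorem 6(i), Shifted CholeskyQR3 breaks down with probability tending to one as $u\to0$.

On the other hand, $\sigma^2\gg\eta\sqrt m\,u\cdot mu$ and $mu\to0$. The restrictions of [6] on the dimensions and the condition number therefore hold, and the success probability derived there from the model tends to one. The hypothesis that fails is the randomized model itself.

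### 4.7. Proof of Theorem 7

By (4.3), $\varepsilon_m\sim(mu)^{3/2}$ and $\sqrt{m\ln m}\,u=o(\varepsilon_m)$. All statements below hold with probability tending to one, and all $O$- and $o$-terms have deterministic bounds.

*The first pass.* Apply Theorem 4 with $\eta=\sqrt{\ln m}$, and then Lemma 2. The factorization completes with $Y^\top Y=T^\top T+O(\varepsilon_m)$ and $\|Y^{-1}\|_2=O(\kappa)$. Put $B=TY^{-1}$. By (4.1) and Lemma 1, the rows of $W$ satisfy

$$w_k^\top=o_k^\top B+O(\kappa u\|o_k\|_2),\qquad B^\top B=I+o(1). \tag{4.12}$$

*The next pass.* The matrix $B$ depends on $O$, so we need an estimate that is uniform in $B$. Rounding its entries to multiples of $u$ preserves (4.12). We may therefore assume that $B$ belongs to a deterministic set $\mathcal B_m$ on which $B^\top B\to I$ uniformly, with $|\mathcal B_m|\le(C/u)^{n^2}\le m^{3n^2}$.

Consider (4.7) for every pair of columns of every member of $\mathcal B_m$, with $\delta=\pm C\kappa u\ln^2m/m$. By (4.3), $m\delta=o(\varepsilon_m)$. Lemma 3 and a union bound show that all the centered sums are $O(\sqrt{m\ln m}\,u)=o(\varepsilon_m)$.

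Lemma 10 holds uniformly over these triples, with $\alpha=1$ on the diagonal. Otherwise a violating sequence would have a convergent subsequence, and that subsequence would be admissible.

On $\Omega$, (4.12) and monotonicity place each entry of the computed Gram matrix $G'$ of $W$ between the two corresponding recursions. Also $W^\top W=B^\top B+O(\kappa u)$, because $\sum_k\|o_k\|_2^2=n$. Hence

$$G'=W^\top W-c_*(mu)^{3/2}I+o(\varepsilon_m).$$

By Lemma 2, the factorization of $G'$ completes with $Z^\top Z=G'+O(u)$. In particular $Z\to I$. The rows of $Q$ are $w_k^\top Z^{-1}+O(u\|w_k\|_2)$, so

$$Q^\top Q-I=Z^{-\top}(W^\top W-Z^\top Z)Z^{-1}+O(u)=c_*(mu)^{3/2}I+o(\varepsilon_m).$$

Finally, $Q$ satisfies (4.12) with $BZ^{-1}$ in place of $B$. The argument therefore repeats for each further pass. ∎

## 5. Numerical predictions

Table 2 evaluates the two terms of Theorem 5 for a diagonal entry of $G$ belonging to a unit column. The entries are values of the asymptotic formulas, not measurements.

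**Table 2.** Predicted error in single precision, $u=2^{-24}$.

| $m$ | $2^{10}$ | $2^{14}$ | $2^{16}$ | $2^{18}$ |
|---|---|---|---|---|
| Standard deviation $u\sqrt{m/21}$ | $4.2\cdot10^{-7}$ | $1.7\cdot10^{-6}$ | $3.3\cdot10^{-6}$ | $6.7\cdot10^{-6}$ |
| Downward drift $c_*(mu)^{3/2}$ | $1.4\cdot10^{-8}$ | $9.0\cdot10^{-7}$ | $7.2\cdot10^{-6}$ | $5.8\cdot10^{-5}$ |

The two terms are equal at $m\approx7.4u^{-1/2}$. This is about $3\cdot10^4$ rows in single precision and $7\cdot10^8$ rows in double precision.

## 6. Conclusions

Square-root error growth for the Gram matrix can be proved in round-to-nearest arithmetic. For every matrix and most choices of scale, it holds up to a logarithm as long as few terms nearly coincide. For dense matrices and recursive summation, such coincidences become unavoidable at $m\approx u^{-1/2}$. On the standard test matrices, rounding then acts as a negative shift of order $(mu)^{3/2}$. A safe shift must cover this term, and repeating the passes does not remove the resulting loss of orthogonality.

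The results have some limits. Section 4 concerns recursive summation, and blocked implementations are covered only by Section 3. The limit laws are for fixed $n$. Theorem 3, like [6], treats the later passes by worst-case bounds. The optimal extra factor in Theorem 1 lies between $\log\log m$ and $\log m$, and we leave it open.
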